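# Topological Expressivity of Simplicial Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial message passing is motivated by topology, yet its topological limits are known mainly through individual counterexamples. We determine which invariants it can compute. We show that (i) closed smooth $d$-manifolds with the same Euler characteristic have triangulations with the *same multiset of vertex links*, and, for every $r$, embedded triangulations with the same multiset of radius-$r$ neighborhoods up to congruence; (ii) the neighborhoods can be matched by *translations* exactly when the Stiefel–Whitney numbers also agree; and (iii) the simplicial Weisfeiler–Lehman test, even when run to convergence, determines no homotopy invariant of connected complexes beyond the Euler characteristic. Thus, on manifolds, combinatorial and $E(n)$-invariant networks of any fixed depth compute only functions of the Euler characteristic, whatever their width and readout. Relative coordinates add exactly the unoriented cobordism class.

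## 1 Introduction

Color refinement measures what message passing can distinguish, both on graphs [19, 27] and on simplicial complexes, where it is called the Simplicial Weisfeiler–Lehman (SWL) test [2]. Wang and Rieck [25] showed that supplying absolute vertex coordinates makes the test complete for embedded complexes. Their geometric test recovers the Euler Characteristic Transform and hence the shape, but it requires a fixed origin and frame.

A central aim of topological deep learning is to learn properties of the *space* that a complex represents, independently of its triangulation. Benchmarks ask for Betti numbers, orientability, and homeomorphism type [1, 22]. The Euler characteristic $\chi$ is always available, since it is a signed count of simplices. We ask what else is available, and how the answer depends on the geometric information a network receives.

**Our contributions.** We allow arbitrary invariants and arbitrary readouts, with no additivity or continuity assumption.

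1. **Combinatorial and $E(n)$-invariant networks:** On closed smooth manifolds of any dimension, local information determines $\chi$ and nothing else (Theorem 1). The obstruction applies to *every pair* of manifolds with equal $\chi$.
2. **Relative coordinates:** Translation-invariant local information determines exactly $\chi$ and the Stiefel–Whitney numbers. Depth $d$ suffices for these (Theorem 2 and Corollary 1).
3. **Unbounded depth:** We classify the homotopy invariants of finite complexes that converged SWL determines. On connected complexes, they are again the functions of $\chi$ (Theorem 3).

**Related work.** Eitan et al. [7] used coverings to show that higher-order message passing cannot compute orientability, planarity, or homology. A test that refines *pairs* of vertices does recognize closed connected surfaces [29].

The closest results in topology restrict either the readout or the input. Levitt [15] proved that a numerical homotopy invariant of finite complexes that is a *sum* of local terms is a multiple of $\chi$. Yu [28] proved that an invariant of closed combinatorial manifolds depending only on the *numbers of simplices* is a function of $\chi$. Conversely, Levitt and Rourke [16] showed that characteristic classes have local formulas once vertices are locally ordered. The necessity half of Theorem 2 is their argument in our setting. Gaifullin [8] studied which collections of oriented links occur in manifolds, and Cooper and Thurston [4] triangulated all closed orientable 3-manifolds with five link types.

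Our surgery computation follows the theory of cut-and-paste invariants [11]. The use of bundles with structure group $\mathbb Z/2$ to represent cobordism classes goes back to Conner and Floyd [3], and the projective bundles we use are among those of Stong [23]. Our main new step turns equality of an additive invariant into exact equality of local statistics on the given manifolds.

> Earlier work excludes particular invariants or particular readouts. We give the full list of computable invariants. For example, no fixed-depth local network separates all triangulations of the 3-sphere from those of *any* other given closed 3-manifold.

## 2 Background

### 2.1 Simplicial complexes and the SWL test

All complexes are finite. The star $\operatorname{St}\sigma$ consists of the simplices containing $\sigma$, together with their faces. We write $\operatorname{sd}$ for barycentric subdivision. A complex is *embedded* if its vertices have positions $x_v\in\mathbb R^n$ whose affine extension is injective.

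SWL starts from $c^{(0)}_\sigma=\dim\sigma$ and sets

$$c^{(\ell+1)}_\sigma=\Big(c^{(\ell)}_\sigma,\ \{\!\{c^{(\ell)}_\tau:\tau\in\partial\sigma\}\!\},\ \{\!\{c^{(\ell)}_\rho:\sigma\in\partial\rho\}\!\}\Big),$$

where $\partial\sigma$ is the set of codimension-one faces. Two complexes are *SWL-equivalent* if their color multisets agree for every $\ell$. Adding upper and lower adjacencies does not change this relation, since two of the rounds above determine them.

### 2.2 Manifolds and meshes

Fix $d\ge2$. A *mesh* is an embedded closed combinatorial $d$-manifold, possibly disconnected. Its *facets* are its $d$-simplices. Every smooth manifold has a canonical piecewise linear (PL) structure [26], and a triangulation or mesh *of* a smooth manifold means one of this PL type. Smooth manifolds account for all PL manifolds when $d\le7$, and all topological manifolds when $d\le3$.

We use three classical facts:

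- PL homeomorphic closed combinatorial manifolds are related by bistellar moves, each of which replaces a $d$-ball by another with the same boundary [20].
- If a subcomplex $D$ of a mesh $K$ is a PL ball, the closed simplices of $\operatorname{sd}^2K$ meeting $D$ form a PL ball with $D$ in its interior [21, Ch. 3].
- Every PL cobordism has a handle decomposition [21, Ch. 6].

### 2.3 Cobordism

Two closed manifolds are *cobordant* if their disjoint union bounds a compact manifold. Orientations play no role in this paper.

**Theorem (Thom [24]).** *Closed smooth manifolds are cobordant if and only if their Stiefel–Whitney numbers agree. The cobordism ring $\mathfrak N_*$ is a polynomial ring over $\mathbb Z/2$ with one generator in each degree $n$ not of the form $2^j-1$. Any $n$-manifold with $s_n\ne0$ can serve as this generator.*

Here $s_n$ is the characteristic number given by the sum of the $n$-th powers of the Stiefel–Whitney roots.

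## 3 The local census of a mesh

Let $\Lambda$ be a group of rigid motions of $\mathbb R^n$. The main cases are the full Euclidean group $E(n)$ and the translation group.

**Definition 1 (Census).** The ball $B_r(v)$ is the subcomplex induced on the vertices at graph distance at most $r$ from $v$, rooted at $v$. The *$r$-census* of $K$ is the multiset of $\Lambda$-classes of these balls. The *star census* $s(K)$ is the multiset of $\Lambda$-classes of rooted vertex stars. A function on meshes is *$\Lambda$-local* if, for some $r$, it depends only on the $r$-census.

**Lemma 1 (Upper bound).** *Consider a depth-$L$ simplicial message passing network using boundary, coboundary, upper, and lower adjacencies. Suppose its features and updates are $\Lambda$-equivariant, its final states are $\Lambda$-invariant, and its readout is any function of the multiset of final states and their dimensions. Then its output depends only on the $(L+1)$-census. This remains true if invariant states are pooled globally between layers.*

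For $\Lambda=E(n)$, this covers combinatorial networks [2] and $E(n)$-equivariant simplicial networks [6].

For translations, our reference model is *relative SWL*. With $b_\sigma$ the barycenter of $\sigma$, it starts from the color $\{x_v-b_\sigma:v\in\sigma\}$ and appends $b_\tau-b_\sigma$ to each message from $\tau$ to $\sigma$. This is the translation-invariant counterpart of the test in [25].

It is enough to match stars, because subdivision then hides all differences from any prescribed depth.

**Lemma 2 (From stars to balls).** *Finitely many meshes with the same star census have, for every $r\ge1$, linear subdivisions with the same $r$-census and $O(r^d)$ simplices.*

## 4 Expressivity on manifolds

Throughout, $M_1,\dots,M_p$ are nonempty closed smooth $d$-manifolds. Implied constants may depend on them, but not on $r$.

### 4.1 The two characterizations

**Theorem 1 (Combinatorial and $E(n)$-invariant information).** *There is an integer $n(d)$ such that the following are equivalent.*

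1. *The $M_i$ have the same Euler characteristic.*
2. *The $M_i$ have triangulations with the same multiset of vertex links, up to isomorphism.*
3. *For every $r\ge1$, the $M_i$ have meshes in $\mathbb R^{n(d)}$ with $O(r^d)$ simplices and the same $r$-census up to congruence.*

**Theorem 2 (Relative coordinates).** *The following are equivalent.*

1. *The $M_i$ have the same Euler characteristic and the same Stiefel–Whitney numbers.*
2. *The $M_i$ have meshes in some $\mathbb R^n$ with the same star census up to translation.*
3. *For every $r\ge1$, the $M_i$ have meshes in $\mathbb R^{2d+1}$ with $O(r^d)$ simplices and the same $r$-census up to translation.*

Let $f$ be any function on any class of nonempty closed smooth $d$-manifolds. A function on meshes in $\mathbb R^n$ *computes* $f$ if it returns $f(M)$ on every mesh of every $M$ in the class.

**Corollary 1 (Computable invariants).** *For $n\ge n(d)$, an $E(n)$-local function computing $f$ exists if and only if $f$ is a function of $\chi$. For $n\ge2d+1$, a translation-local function computing $f$ exists if and only if $f$ is a function of $\chi$ and the Stiefel–Whitney numbers. In the latter case, $d$ rounds of relative SWL determine $f$.*

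The class may consist of just two manifolds. Since closed 3-manifolds have $\chi=0$ and are all cobordant, neither model separates any two of them. Doing so on all meshes with at most $N$ simplices requires depth $\Omega(N^{1/3})$.

The two models first differ in dimension four. Both $\mathbb{CP}^2$ and $\mathbb{RP}^4\#(S^2\times S^2)$ have $\chi=3$, but their numbers $w_1^4$ differ. Relative coordinates therefore always separate them, whereas local distances and angles do not.

### 4.2 A universal local invariant

We work in $\mathbb R^\infty=\bigcup_n\mathbb R^n$ and reduce the dimension at the end. Let $\Lambda_k$ consist of the maps $x\mapsto Qx+t$, where $Q\in O(k)$ acts on the first $k$ coordinates. Thus $\Lambda_0$ is the translation group. Regard $s(K)$ as an element of the free abelian group $\mathcal T_k$ on $\Lambda_k$-classes of rooted stars.

Let $T$ be the tube $\partial\Delta^d\times[0,1]$ with a fixed staircase triangulation. Closing one end with a $d$-simplex $\tau$ gives a ball $P$ in which all vertices of $\tau$ are interior. Fix an embedding of $P$. A *port* of a mesh is a subcomplex that is a translate of $P$.

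**Definition 2.** Let $\mathcal G_k\subset\mathcal T_k$ be generated by the differences $s(S)-s(S')$, where $S,S'$ are meshes of the $d$-sphere with two disjoint ports each. For a mesh $K$ of a closed PL manifold $M$, put

$$I_k(M)=s(\operatorname{sd}^2K)+\mathcal G_k\ \in\ \mathcal T_k/\mathcal G_k.$$

**Proposition 1 (Exact realization).** *The class $I_k(M)$ is independent of $K$ and additive under disjoint union. If $I_k(M_1)=\dots=I_k(M_p)$, then the $M_i$ have meshes with the same star census under $\Lambda_k$.*

*Proof sketch.* A change of triangulation is a sequence of changes inside balls, and each can be reproduced in a sphere. Conversely, attaching spheres through ports corrects the census without changing the manifold. See Appendix A.2.

The construction starts from arbitrary triangulations. After two barycentric subdivisions, it retriangulates a single facet of each. It remains to compute $I_k$.

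**Proposition 2 (Cobordism).** *For every $k\ge0$, cobordant manifolds with the same Euler characteristic have the same $I_k$.*

**Proposition 3 (Untwisting).** *There is an integer $k(d)$ such that closed smooth $d$-manifolds with the same Euler characteristic have the same $I_{k(d)}$.*

Proposition 3 explains the gap between the two theorems. A bundle whose monodromy is a simplicial involution looks locally like a product, although its Stiefel–Whitney numbers may differ. Translations cannot make these local identifications.

## 5 Expressivity at unbounded depth

We now let SWL run to convergence on arbitrary complexes. Let $\chi^+(K)$ and $\chi^-(K)$ be the sums of the positive and of the negative Euler characteristics of the components of $K$. Let $\epsilon(K)\in\{0,1\}$ record whether some component has Euler characteristic zero.

**Theorem 3 (Converged SWL).** *A homotopy invariant of finite complexes takes equal values on SWL-equivalent complexes if and only if it is a function of $(\chi^+,\chi^-,\epsilon)$. A homotopy invariant of connected finite complexes has this property if and only if it is a function of $\chi$.*

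*Proof sketch.* We build SWL-equivalent complexes, one contractible and the other a nontrivial wedge of spheres. This supplies spare spheres. Two further constructions use these spheres to remove a cell with an arbitrary attaching map. Every connected complex thereby reduces to a wedge of spheres, of which only $\chi$ survives. See Appendix A.6.

## 6 Limitations

Theorems 1 and 2 concern closed smooth manifolds. For non-smoothable PL manifolds, which first occur in dimension eight, our construction still matches those that are PL cobordant and have equal $\chi$. We do not classify the remaining cases.

In these two theorems, the meshes depend on the depth. Theorem 3 has no depth restriction, but it passes through non-manifold complexes of larger dimension. We leave open whether converged SWL determines more than $\chi$ on connected manifolds of dimension at least three.

All lower bounds are worst-case statements, and we have not optimized $n(d)$. Low codimension, a supplied orientation, and global geometric operations such as centering or spectral encodings can provide additional information.

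## 7 Conclusion

On closed smooth manifolds, fixed-depth simplicial message passing has three levels of topological expressivity. Combinatorial and $E(n)$-invariant features determine the Euler characteristic. Relative coordinates also determine the cobordism class. Absolute coordinates determine the entire mesh [25]. An architecture that is to compute other invariants on all triangulations, without absolute coordinates, needs an operation beyond local messages and pooling, or a depth that grows with its input.

## A Full proofs

### A.1 Locality and subdivision

**Proof of Lemma 1.** Let $v\in\sigma$. A simplex reached from $\sigma$ in $j$ adjacency steps has all its vertices within distance $j+1$ of $v$. The final state $h_\sigma$ can therefore be computed inside $B_{L+1}(v)$, and it is unchanged by $\Lambda$. The multiset of final states is

$$\sum_v\ \sum_{\sigma\ni v}\frac{[\dim\sigma,h_\sigma]}{\dim\sigma+1},$$

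which depends only on the census. For two inputs with equal censuses, the same argument shows, layer by layer, that any pooled invariant values agree. They can thus be treated as constants. ∎

**Proof of Lemma 2.** Order the vertices of each simplex of $\operatorname{sd}K$ by the dimensions of the faces they represent. Let $K_m$ be the $m$-th edgewise subdivision [5] for this order. It splits each facet of $\operatorname{sd}K$ into $m^d$ facets. The construction commutes with simplicial isomorphisms, affine maps, and restriction to subcomplexes.

Along an edge of $K_m$, barycentric coordinates in $\operatorname{sd}K$ change by at most $1/m$. Hence each barycentric coordinate $\lambda_v$ in $K$ changes by at most $(d+1)/m$. Take $m=r(d+1)^2+1$.

For a vertex $w$ of $K_m$, let $V(w)$ be the set of $v$ maximizing $\lambda_v(w)$. For $v\in V(w)$ we have $\lambda_v(w)\ge1/(d+1)$, so $\lambda_v>0$ throughout $B_r(w)$. This ball can therefore be computed inside the subdivided star of $v$. The $r$-census of $K_m$ equals

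$$\sum_v\ \sum_{w:\,v\in V(w)}\frac{[B_r(w)]}{|V(w)|},$$

and the inner sum depends only on the class of $\operatorname{St}v$. ∎

### A.2 Proof of Proposition 1

Call a standard basis vector *fresh* if its index exceeds $k$ and its coordinate vanishes on everything constructed so far, including $P$. We use the following observation.

**(F)** *If the subcomplex induced on some vertices is embedded, and the other vertices are placed at distinct fresh vectors, then the whole complex is embedded.*

Indeed, the image of a point reveals its barycentric weights on the fresh vertices. What remains, if it has positive weight, determines a point of the induced subcomplex.

*Growing a port.* Remove an open facet $\rho$ from a mesh and attach, in succession, two copies of $T$ and one copy of $P$. Translate $P$ by a fresh vector, and place the vertices between the two tubes at further fresh vectors. By (F), the result is embedded. It has a port and the same PL type, since $\rho$ was replaced by a ball.

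*Local moves.* Say that meshes $K=R\cup U$ and $K'=R\cup U'$ differ by a *local move* if:

- $U,U'$ are PL $d$-balls meeting $R$ exactly in their common boundary;
- $U,U'$ have the same simplices with a vertex on that boundary.

The vertices of $R$ then have identical stars in $K$ and $K'$. Thus $s(K)-s(K')$ involves only the stars of interior vertices of $U$ and $U'$, and is independent of $R$. Replace $R$ by the cone on $\partial U$ with a fresh apex, and grow ports on two facets of this cone. Both meshes become spheres with two ports. Consequently,

$$s(K)-s(K')\in\mathcal G_k\quad\text{for every local move.}\tag{1}$$

*Independence of the mesh.* Any two meshes of $M$ are connected by bistellar moves and relocations of single vertices. To see this, first move their vertices one at a time to distinct fresh vectors, using (F). Any complex on distinct basis vectors is embedded. We can therefore perform the required bistellar moves, and then relocate vertices until the two meshes coincide.

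Each step replaces a ball $D$ by a ball $D'$ with the same boundary. For a relocation, $D$ is the star of the vertex. After two barycentric subdivisions, the simplices meeting $D$ and $D'$ form balls $U$ and $U'$ containing them in their interiors. The subdivided meshes thus differ by a local move. By (1), $I_k$ is well defined. Additivity is immediate, and $I_k(\emptyset)=0$.

*Exact realization.* Take any mesh $K_i$ of $M_i$ and a facet $\sigma$. A facet of $\operatorname{sd}^2\sigma$ containing the barycenter of $\sigma$ has all its vertices in the interior of $\sigma$. Grow a port on it, and call the resulting mesh $A_i$. This is a local move of $\operatorname{sd}^2K_i$, with $U=\operatorname{sd}^2\sigma$, so $s(A_i)$ represents $I_k(M_i)$.

By assumption, for each $i$ there are lists $\mathcal S_i,\mathcal S_i'$ of equally many spheres with two ports such that

$$s(A_i)+s(\mathcal S_i')=s(A_1)+s(\mathcal S_i).$$

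Assign to $A_i$ the list $\mathcal S_i'$ together with all $\mathcal S_j$ for $j\ne i$. Every $A_i$ receives the same number $m$ of spheres. Its census together with theirs is $s(A_1)+\sum_js(\mathcal S_j)$, independently of $i$.

Choose fresh vectors $f_1,\dots,f_m$, common to all $i$. Arrange $A_i$ and its spheres in a chain, as follows. Translate the $j$-th sphere so that its first port equals the unused port of the preceding piece, shifted by $f_j$. Delete the open facet $\tau$ from both ports, and insert the tube $\partial\tau+[0,1]f_j$, triangulated as $T$.

The $f_j$-coordinate is $0$ before this tube, $1$ after it, and strictly between these values in its interior. The chain is therefore embedded. It is a connected sum of $M_i$ with spheres, so it is a mesh of $M_i$.

At the $j$-th junction, only the stars of the vertices of the two copies of $\tau$ change. Their old and new stars are determined, up to translation, by $P$ and $f_j$. The total change of census is therefore the same for every $i$, and the $p$ chains have equal censuses. ∎

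### A.3 Proof of Proposition 2

Write $I=I_k$. Let $A_1,A_2,B_1,B_2$ be compact PL $d$-manifolds whose boundaries are identified with the same $\Sigma$. Triangulate them to agree on $\Sigma$. Build $A_i\cup B_j$ with a fixed triangulated collar $\Sigma\times[0,1]$ between the two pieces, and put all vertices at distinct basis vectors.

After subdivision, each vertex star depends only on $i$, only on $j$, or on neither. Hence

$$I(A_1\cup B_2)-I(A_1\cup B_1)=I(A_2\cup B_2)-I(A_2\cup B_1).\tag{2}$$

Put $e=I(S^d)$ and $a_j=I(S^j\times S^{d-j})$, so that $a_0=a_d=2e$. For $1\le j\le d$, a handle of index $j$ changes the boundary of a cobordism by replacing

$$B_1=S^{j-1}\times D^{d-j+1}\quad\text{with}\quad B_2=D^j\times S^{d-j}.$$

By (2), the resulting change $\delta_j$ in $I$ does not depend on the complement. Taking the complement to be $B_1$, and then $B_2$, gives

$$\delta_j=e-a_{j-1}=a_j-e.$$

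A handle of index $0$ creates a sphere, so $\delta_0=e=a_0-e$. One of index $d+1$ removes a sphere, so $\delta_{d+1}=-e=e-a_d$. Thus $\delta_{j+1}=-\delta_j$ for $0\le j\le d$, and $\delta_j=(-1)^je$.

Summing over the handles of a cobordism $W$ from $M$ to $M'$ yields

$$I(M')-I(M)=\chi(W,M)\,e.\tag{3}$$

This includes smooth cobordisms, which can be triangulated compatibly with their boundaries [18].

If $d$ is even, then $2\chi(W)=\chi(M)+\chi(M')$. So $\chi(W,M)=0$ whenever $\chi(M)=\chi(M')$. If $d$ is odd, apply (3) to $\mathbb{RP}^{d+1}$, viewed as a cobordism between empty manifolds. Its Euler characteristic is $1$, so $e=0$. In both cases, (3) proves the claim. ∎

### A.4 Proof of Proposition 3

For $m,q\ge1$, let $E_{m,q}$ be the projectivization of $\lambda\oplus\mathbb R^q$ over $\mathbb{RP}^m$, where $\lambda$ is the tautological line bundle. Equivalently,

$$E_{m,q}=(S^m\times\mathbb{RP}^q)/(\mathbb Z/2),$$

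where the involution is antipodal on $S^m$ and negates one homogeneous coordinate of $\mathbb{RP}^q$. Put $E'_{m,q}=\mathbb{RP}^m\times\mathbb{RP}^q$.

*Step 1: Twisting is locally invisible.* Let $Y$ be a closed smooth manifold of dimension $d-m-q$. We claim that $E_{m,q}\times Y$ and $E'_{m,q}\times Y$ have equal $\chi$, and equal $I_k$ for all sufficiently large $k$.

Triangulate $F=\mathbb{RP}^q$ as the antipodal quotient of the barycentrically subdivided boundary of the cross-polytope. Order the vertices in each simplex by face dimension. The involution of $F$ is simplicial and preserves these orders.

Choose a smooth triangulation of $B=\mathbb{RP}^m\times Y$ and order its vertices. Over each simplex of $B$, use the staircase triangulation of its product with $F$. The transition maps preserve the orders, so this smoothly triangulates both bundles.

Over the star of a vertex $b\in B$, the double cover is trivial. Both complexes there are isomorphic to $\operatorname{St}b\times F$. Their vertices can thus be paired so that paired vertices have isomorphic rooted stars. In particular, their Euler characteristics agree.

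If $k$ is at least their common number of vertices, place the vertices of each complex at distinct standard basis vectors of $\mathbb R^k$. Isomorphic stars now differ by permutation matrices in $O(k)$, so the star censuses agree.

They still agree after applying $\operatorname{sd}^2$. Indeed, a new vertex in an open simplex $\sigma$ has its star inside the subdivided star of each $v\in\sigma$. We may count it with weight $1/(\dim\sigma+1)$ at each such $v$. This proves the claim.

*Step 2: These bundles generate.* The projective bundle formula gives

$$H^*(E_{m,q};\mathbb Z/2)=(\mathbb Z/2)[a,c]\big/\big(a^{m+1},\,c^q(c+a)\big),$$

$$w(E_{m,q})=(1+a)^{m+1}(1+c+a)(1+c)^q.$$

Let $n=m+q$. The monomial $a^ic^{n-i}$ evaluates to $1$ for $i\le m$, and to $0$ otherwise. Therefore

$$s_n(E_{m,q})=q+\sum_{i=0}^m\binom ni\equiv q+\binom{n-1}{m}\pmod 2.$$

For every $n\ge4$ not of the form $2^j-1$, Lucas' theorem provides $0<m<n$ making this number odd:

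- If $n\equiv0\pmod4$, take $m=2$.
- If $n\equiv2\pmod4$, take $m=3$.
- If $n$ is odd, take $m=2^t$, where $t$ is the position of a zero binary digit of $n$ below its leading digit.

Call the resulting pair $E_n,E'_n$. By Thom's theorem, $\mathbb{RP}^2$ and the $E_n$ generate $\mathfrak N_*$.

Let $J$ be the ideal generated by the classes $[E_n]+[E'_n]$. Modulo $J$, each $E_n$ is a product of classes of smaller degree. By induction, $\mathfrak N_*/J$ is generated by $\mathbb{RP}^2$. The ring homomorphism $\chi\bmod2$ vanishes on $J$ and equals $1$ on every power of $\mathbb{RP}^2$. Hence every degree-$d$ class with even Euler characteristic has an expression

$$\sum_n\big([E_n]+[E'_n]\big)[Y_n].\tag{4}$$

*Step 3: Conclusion.* The group $\mathfrak N_d$ is finite. Fix an expression (4) for each of its classes with even Euler characteristic. Choose $k=k(d)$ large enough for Step 1 to apply to all their terms.

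If $\chi(M)=\chi(M')$, use the expression for $[M]+[M']$. Then

$$M\sqcup\bigsqcup_n(E_n\times Y_n)\quad\text{and}\quad M'\sqcup\bigsqcup_n(E'_n\times Y_n)$$

are cobordant and have equal Euler characteristics. By Proposition 2, they have equal $I_k$. The added terms cancel by Step 1, leaving $I_k(M)=I_k(M')$. ∎

### A.5 Proofs of Theorems 1 and 2 and Corollary 1

*Statement 1 implies statement 3.* Take $k=k(d)$ for Theorem 1 and $k=0$ for Theorem 2. Propositions 1–3 and Thom's theorem give meshes with equal star censuses under $\Lambda_k$.

Keep the first $k$ coordinates, and map the finitely many other coordinates in use to $\mathbb R^{2d+1}$ by a generic linear map. The resulting projection $\pi$ satisfies $\pi(Qx+t)=Q\pi(x)+\pi(t)$, so it preserves all identifications of stars.

It is also injective on each mesh. For any two simplices, the differences of their points lie in a linear subspace of dimension at most $2d+1$. A difference killed by $\pi$ lies in the part of this subspace where the first $k$ coordinates vanish. A generic map is injective on all these finitely many parts.

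Set $n(d)=k(d)+2d+1$ and apply Lemma 2.

*Statement 3 implies statement 2.* The rooted ball $B_1(v)$ determines the star and link of $v$.

*Statement 2 implies statement 1.* Vertex links determine

$$\chi(K)=\sum_v\sum_{\sigma\ni v}\frac{(-1)^{\dim\sigma}}{\dim\sigma+1}.$$

This finishes Theorem 1. For the Stiefel–Whitney numbers, we adapt [16].

Let $K,K'$ have the same star census up to translation, and let $X$ be their formal disjoint union. Each $x\in X$ lies in a unique open simplex of $\operatorname{sd}X$, given by a flag $\sigma_0<\dots<\sigma_j$. Write $\sigma(x)=\sigma_0$. Identify $x$ with $x+t$ whenever translation by $t$ carries $(\operatorname{St}\sigma(x),\sigma(x))$ onto another such pair in $X$.

This translation also matches the stars of all cofaces of $\sigma(x)$. It therefore identifies entire closed simplices of $\operatorname{sd}X$, preserving their vertex orders. We obtain a quotient $g:X\to\Gamma$ onto a finite $\Delta$-complex. Every maximal flag starts at a vertex, so equality of the censuses gives

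$$g_*[K]=g_*[K']\quad\text{in }H_d(\Gamma;\mathbb Z/2).\tag{5}$$

Define

$$\xi=\{(g(x),y-x):y\text{ lies in the open star of }\sigma(x)\}\subset\Gamma\times\mathbb R^n.$$

We check that $\xi$, with its zero section, is a microbundle. Let $\gamma\in\Gamma$ have preimages $x_1,\dots,x_l$. For small $\eta>0$, the $\eta$-neighborhood of each $x_i$ in its mesh lies in the open star of $\sigma(x_i)$. After translation by $-x_i$, these neighborhoods are all the same $d$-manifold $O$.

For a sufficiently small neighborhood $\Omega$ of $\gamma$, every $x\in g^{-1}\Omega$ is close to exactly one $x_i$, and its flag contains that of $x_i$. Put $u(g(x))=x-x_i\in O$. This is well defined: a translation identifying $x$ with $x'$ sends $x_i$ to the unique preimage of $\gamma$ close to $x'$. It is continuous because $g$ is a quotient map.

The map $(\gamma',y)\mapsto(\gamma',y-u(\gamma'))$ identifies $\Omega\times O$ with the open subset

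$$\{(\gamma',z)\in\xi:\gamma'\in\Omega,\ |z+u(\gamma')|<\eta\}.$$

Recentering a chart of $O$ at $u(\gamma')$ gives the required local trivialization.

The pullback $g^*\xi$ is the tangent microbundle of $X$. Microbundles have natural Stiefel–Whitney classes, which agree with the usual ones for smooth manifolds [12, 14, 17]. For any degree-$d$ monomial $w_\alpha$ in these classes, (5) now gives

$$w_\alpha[K]=\langle w_\alpha(\xi),g_*[K]\rangle=\langle w_\alpha(\xi),g_*[K']\rangle=w_\alpha[K'].$$

This finishes Theorem 2.

*Corollary 1.* Necessity follows from statement 3 of the respective theorem. Sufficiency follows from the implications just proved.

Finally, after $d$ rounds of relative SWL, the color of a vertex $v$ records the initial colors and displacements along all ascending coboundary chains from $v$. Summing displacements recovers every simplex containing $v$, relative to $x_v$. The color multiset thus determines the star census up to translation. ∎

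### A.6 Proof of Theorem 3

We certify SWL equivalence by equitable partitions [9]. Let $W,W'$ share an induced subcomplex $Z$. Call them *matched over $Z$* if their simplices can be colored so that:

- each color occurs equally often in $W$ and $W'$;
- a color determines the dimension and the multisets of boundary and coboundary colors;
- each simplex of $Z$ has a color of its own, the same in both complexes.

By induction, every SWL color is a function of this coloring. Matched complexes are therefore SWL-equivalent.

Matching is preserved by two operations. First, we may glue the same complex to both along $Z$, giving each new simplex its own color. Second, pairs matched over $Z_1$ and $Z_2$ have joins matched over $Z_1*Z_2$. For this, color $\sigma*\tau$ by the pair of colors, with a separate color for the empty simplex. Its cofaces are all the vertices, whose color counts agree.

Let $\approx$ be the equivalence relation on connected complexes generated by homotopy equivalence and SWL equivalence. We show that $\chi$ classifies it. Let $Z$ be the triangle boundary on vertices $z,z_1,z_2$, and write $mS^j$ for a wedge of $m$ spheres.

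*First construction.* Let $p:A\to Z$ be an $m$-fold simplicial covering. Triangulate its mapping cylinder by placing a vertex at the center of each square, and add a cone on $A$. Call the result $C(p)$.

Color its simplices by their images in $C(\mathrm{id}_Z)$. The apex and the simplices of $Z$ have one preimage, and all other simplices have $m$. A simplex of the latter kind has one coface over each coface of its image. The apex and the simplices of $Z$ have $m$ cofaces over each coface outside $Z$. Thus all $m$-fold coverings give complexes matched over $Z$.

The connected covering attaches one 2-cell to $Z$ with degree $m$. The trivial covering attaches $m$ discs with degree $1$ and identifies their centers. Up to homotopy relative to $Z$, this identification adds $m-1$ circles.

*Second construction.* Add to $Z$ the complete graph on $z,u_0,u_1,u_2$, with indices modulo $3$. Let $H(u,u')$ be a disc attached along the closed path

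$$z,\ u,\ u',\ z,\ z_1,\ z_2,\ z.$$

Triangulate it as a hexagonal antiprism collar with a cone on the inner hexagon. Each inner vertex meets at most two boundary positions, which are consecutive, so the attachment is simplicial.

Both $W$ and $W'$ receive a first family of three discs $H(u_i,u_{i+1})$. As a second family, $W$ receives another three discs $H(u_i,u_{i+1})$, whereas $W'$ receives the three discs $H(u_{i+1},u_i)$.

Give the simplices of $Z$ their own colors. Use one color for the $u_i$, one for the edges $zu_i$, and one for the edges $u_iu_{i+1}$. Color interior simplices of discs by their family and their position in $H$. In each family, every $u_i$ occurs once as $u$ and once as $u'$, and every edge $u_iu_{i+1}$ occurs once. Hence $W,W'$ are matched over $Z$.

Collapsing the first family identifies each loop $zu_iu_{i+1}z$ with the inverse of the loop $Z$. Relative to $Z$, the complex $W$ therefore attaches three 2-cells with degree $0$, and $W'$ attaches three with degree $2$.

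*Removing a cell.* For $j\ge2$, join these constructions with a fixed $(j-2)$-sphere whose simplices have distinct colors. This suspends them, giving the corresponding constructions over $S^j$. For $j=1$, use them unchanged.

Let $X$ be connected and $\varphi:S^j\to X$ any map. A triangulated mapping cylinder replaces $X$ by a homotopy equivalent complex in which $\varphi$ is the inclusion of our triangulated sphere. We can thus glue in either construction.

Write $2\varphi$ for $\varphi$ precomposed with a map of degree two. Repeating an attaching map adds a sphere up to homotopy. The second construction, followed by the first with $m=2$, therefore gives

$$X\vee3S^{j+1}\ \approx\ (X\cup_{2\varphi}e^{j+1})\vee2S^{j+1}\ \approx\ (X\cup_\varphi e^{j+1})\vee3S^{j+1}\vee S^j.\tag{6}$$

The first construction alone, with $m=2$ and $\varphi$ constant, gives

$$X\vee S^{j+1}\ \approx\ X\vee2S^{j+1}\vee S^j.\tag{7}$$

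*Creating spheres.* Consider $C(p_2)*C(p_3)$, where $p_m$ is an $m$-fold covering. For connected coverings, the factors have only one nonzero reduced homology group each, namely $\mathbb Z/2$ and $\mathbb Z/3$. Their join is simply connected and, by the Künneth formula for joins [13], acyclic. It is therefore contractible [10]. For trivial coverings, the join has the homotopy type

$$(S^1\vee S^2)*(2S^1\vee2S^2)\simeq2S^3\vee4S^4\vee2S^5.$$

These joins are matched over a vertex. Suspending and attaching them to $X$ shows that, for every $t\ge5$,

$$X\ \approx\ X\vee2S^{t-2}\vee4S^{t-1}\vee2S^t.\tag{8}$$

*Connected complexes.* Let $X,X'$ be connected with equal $\chi$, and choose $t\ge5$ larger than both dimensions. By (8), followed by repeated use of (7) for $j=t-1,\dots,1$, we can supply each with arbitrarily many spheres in every dimension from $1$ to $t$.

Read (6) from right to left to remove their cells of dimension at least two, starting from the top. Each removal consumes one spare sphere. We reach two wedges of spheres of dimensions $1,\dots,t$, both containing $S^t$ and having equal $\chi$.

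The difference of their multiplicity vectors lies in the kernel of the alternating sum on $\mathbb Z^t$. This kernel is generated by the vectors representing $S^j\vee S^{j+1}$. By (7), we may add any combination of these vectors with positive coefficients, working downward from $j=t-1$. Suitable additions make the two wedges equal. Hence $X\approx X'$. Since SWL determines $\chi$, the connected case follows.

*Disconnected complexes.* Extend $\approx$ to all finite complexes. Both generating relations respect disjoint unions. Any two $m$-fold coverings of a complex are SWL-equivalent, as coloring by projection shows.

The spaces $S^1\vee S^2$, $S^1\vee S^1$, and $S^1$ have Euler characteristics $1$, $-1$, and $0$, and have connected coverings of every degree. By the connected case, every complex is thus equivalent to a disjoint union of $\chi^+$ copies of the first, $|\chi^-|$ copies of the second, and $\epsilon$ copies of the third.

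Conversely, let $K,K'$ be SWL-equivalent, and take the stable coloring of $K\sqcup K'$. Join two colors when they occur on a simplex and one of its boundary faces. Call the components of this graph *families*.

Each component of $K\sqcup K'$ uses exactly the colors of one family. Its color counts satisfy $n_ia_{ij}=n_ja_{ji}$, where $a_{ij}$ is the number of neighbors of color $j$ of a simplex of color $i$. Components in the same family therefore have positively proportional count vectors, and their Euler characteristics have the same sign. Each family has the same total color counts in $K$ and $K'$. It follows that $\chi^+$, $\chi^-$, and $\epsilon$ agree. ∎
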